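# Regrouping Students over Many Rounds: An Asymptotically Optimal Policy for Gradual Learning from Peers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A class of $N$ students is divided afresh, in each of $T$ rounds, into groups of a fixed size. In a round, each student closes a fixed fraction $r\in(0,1)$ of the gap to the peer at the $p$-percentile of the stronger members of the group. For scores in $[0,1]$, we determine the best attainable class mean up to an additive $O(\ln^2T/\sqrt T)$, uniformly over $N$ and the initial scores. It is the expected initial score of the student ranked $Ne^{-\lambda T-\sigma\sqrt T Z}$, where $Z$ is standard normal and $\lambda,\sigma$ come from a small convex program. A policy that sees only ranks, and takes $O(N\log N)$ time per round, brings *every* student to this level within the same error. In most rounds it groups students whose ranks stand in fixed ratios. The results extend to a wider family of linear learning rules.

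The established strategies are far from optimal. Spreading one expert's knowledge takes $(1+o(1))\lambda^{-1}\ln N$ rounds under our policy. It takes $\exp(\Omega(\sqrt{\ln N}))$ rounds under random grouping, or under repeated use of the one-round optimal algorithm of Agrawal, Nandanwar and Murty.

## 1. INTRODUCTION

Should students work with peers of similar ability, or should abilities be mixed? Agrawal, Nandanwar and Murty [2] answered this question for a single session in their percentile model of learning. Their optimal algorithm, Percentile_Partitions, spreads the strongest students evenly over the groups. In their experiments random grouping came second and grouping by ability came last.

A course, however, has many sessions, and today's learners are tomorrow's teachers. A strong student produces the largest immediate gain by helping a weak one. By helping a nearly strong one instead, the same student produces another good teacher. An analysis of one session cannot weigh these two effects against each other.

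This paper solves the many-session problem, up to an error that vanishes as the number of sessions grows. The answer is neither of the traditional strategies. Students should be grouped so that their ranks in the class stand in fixed *ratios*.

### 1.1 Contributions

Throughout, the group size and the learning rule are fixed, and learning is gradual: no student closes the whole gap in one round.

- We give a formula for the optimal class mean after $T$ rounds. It is accurate to $O(\ln^2T/\sqrt T)$ times the range of the scores, for every class size and every score distribution (Theorem 1).
- We give a rank-based policy under which even the weakest student attains this value, within the same error. Thus maximizing the mean and maximizing the minimum are asymptotically the same problem.
- We show that repeated Percentile_Partitions, random grouping, and every policy that always separates the $k$ best students into the $k$ groups are much slower (Theorem 2). On normal scores, over a horizon proportional to $\ln N$, they obtain a vanishing fraction of the optimal gain (Corollary 2).

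### 1.2 Limitations

- The guarantee is asymptotic in $T$, and its constants are not optimized. The separations between policies concern large classes. We do not compute the exact optimum for a given short course, and we report no experiments.
- The analysis needs $r<1$, whereas [2] takes $r=1$. For a single round this makes no difference, since $r$ merely scales the gain.
- Students are re-ranked between rounds. As in [2], there is one subject and no gain from teaching.

## 2. RELATED WORK

Computational treatments of grouping for a single session include those of Kosheleva and Kreinovich [9], Agrawal, Golshan and Terzi [1], and Esfandiari et al. [6]. The percentile model is from [2], where one session is solved exactly when $100/(100-p)$ is an integer.

The closest work is by Wei, Koutis and Basu Roy [13], who introduced the multi-round problem with a learning rate $r$. Their greedy algorithm, DyGroups, maximizes the gain of each round. They prove it optimal when there are two groups and everyone learns from the best group member, which is the case $p=100$. Beikihassan et al. [5] study related policies empirically for artificial learners. We know of no earlier policy with a multi-round optimality guarantee, exact or asymptotic, for arbitrarily many groups in this model. We show that the greedy policy already fails to be optimal with three groups.

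Economists have studied learning from coworkers [8] and optimal knowledge diffusion under random meetings [10]. For all-or-nothing transmission, random calls spread a rumor in $O(\ln N)$ rounds, within a constant factor of the best schedule [7]. Our results show that this is no longer true when transmission is partial.

Several of our tools are borrowed. Our seating rule is the Jefferson divisor method of apportionment [4]. That exponential profiles are translated by translation-invariant dynamics is familiar from competing particle systems [12]. The expansion in Lemma 4 is the one behind Pratt's risk premium [11]. Comparing a discrete process with smooth solutions of a limiting equation is a standard method [3].

## 3. PROBLEM STATEMENT

There are $N=kn$ students, with $n\ge2$ and initial scores
$$1\ge\theta_1\ge\dots\ge\theta_N\ge0 .$$
Other score ranges are handled by rescaling. Rank 1 always denotes the currently best student. Ties are broken arbitrarily.

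A *learning rule* is a nonnegative, lower triangular $n\times n$ matrix $A$ whose rows sum to one and which satisfies $0<A_{ii}<1$ for $i\ge2$. If a group has scores $x_1\ge\dots\ge x_n$, then after one round its member in position $i$ has score
$$\sum_{j\le i}A_{ij}x_j. \tag{1}$$
Scores never decrease, and the best member's score is unchanged. We write $a=\min_{i\ge2}A_{ii}$ and $b=\max_{i\ge2}A_{ii}$.

### 3.1 Learning toward the p-Percentile

For $p\in(0,100]$, the reference peer of [2] for position $i$ is in position $i-\lceil(i-1)p/100\rceil$. Moving a fraction $r\in(0,1)$ of the way to this peer is a learning rule in our sense, for every such $p$. So is moving a fraction $r$ of the way to the average of the stronger peers.

**Problem 1 (Regrouping Problem).** *Choose, for each of $T$ rounds, a partition of the class into $k$ groups of size $n$, so as to maximize the mean final score.*

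## 4. SOLUTION

Let $W=\{w\in\mathbb R^n: w_1\ge\dots\ge w_n\ge0,\ \sum_iw_i=1\}$. With $0^0=1$, define
$$y_i(w)=\prod_jw_j^{A_{ij}},\qquad R(w)=\sum_iy_i(w).$$
For positive $w$, also define
$$V_i(w)=\sum_jA_{ij}\big(\ln w_j-\ln y_i(w)\big)^2 .$$
The function $R$ is concave, being a sum of weighted geometric means. Lemma 1 shows that it has a unique maximizer $w^*$ on $W$, and that $w^*$ is positive. Put
$$\lambda=\ln R(w^*),\qquad \pi_i=e^{-\lambda}y_i(w^*),\qquad \sigma^2=\sum_i\pi_iV_i(w^*). \tag{2}$$
Note that $\sum_i\pi_i=1$. These quantities depend only on $A$, and we treat them as given constants.

We read the initial scores on a logarithmic scale of ranks, through the nondecreasing function
$$f(u)=\theta_{\min(N,\lceil Ne^{-u}\rceil)},\qquad u\in\mathbb R .$$
With $Z$ a standard normal variable, set
$$\Theta_T=\mathbb E\,f\big(\lambda T+\sigma\sqrt T\,Z\big). \tag{3}$$

**Theorem 1.** *For every learning rule $A$ there is a constant $C$ such that the following hold for all $T\ge2$, all $k$ and all initial scores in $[0,1]$.*

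*(a) Under Algorithm 1, every student has final score at least $\Theta_T-C\ln^2T/\sqrt T$. The algorithm uses only ranks and takes $O(N\log N)$ time per round.*

*(b) Under any sequence of $T$ partitions, at most $N/T$ students have final score above $\Theta_T+C\ln^2T/\sqrt T$.*

*Consequently the optimal final mean and the optimal final minimum both equal $\Theta_T+O(\ln^2T/\sqrt T)$.*

To see where $\lambda$ comes from, suppose that the student of rank $m$ has score $\ln(N/m)$. Ignoring rounding, form groups with ranks $g/w_1,\dots,g/w_n$ for $g=1,2,\dots$. Position $i$ of group $g$ then attains the score $\ln(Ny_i(w)/g)$. The number of students above any high threshold is therefore multiplied by $R(w)$.

Conversely, no partition multiplies $\sum e^{\text{score}}$ by more than $\max R$. The proof extends both observations to arbitrary scores through a change of scale that evolves with time. We first record the properties of $w^*$.

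**Lemma 1.** *The maximizer $w^*$ is unique and positive, and $\lambda,\sigma>0$. There is $c>0$ such that*
$$R(w)\le e^\lambda-c\|w-w^*\|^2\qquad(w\in W). \tag{4}$$

*Proof.* Suppose a maximizer $w$ has a zero coordinate, and let $i\ge2$ be the first. Replace $w$ by $(1-\nu)w+\nu(1/n,\dots,1/n)$. Then $y_i$ rises from $0$ to at least a constant times $\nu^{A_{ii}}$. Every other $y_j$ retains at least $1-\nu$ times its value. Since $A_{ii}<1$, this increases $R$ for small $\nu$, a contradiction.

At a positive $w$, the second derivative of $R$ in direction $\xi$ is
$$-\sum_iy_i(w)\Big[\sum_jA_{ij}\zeta_j^2-\Big(\sum_jA_{ij}\zeta_j\Big)^2\Big],\qquad \zeta_j=\xi_j/w_j .$$
It vanishes only if $\zeta$ is constant on the support of each row. The support of row $i\ge2$ contains $i$ and a smaller index, so $\zeta$ must then be constant. If also $\sum_j\xi_j=0$, this forces $\xi=0$.

At a maximizer $w^*$, first derivatives in directions pointing into $W$ are nonpositive. Hence (4) holds near $w^*$. By concavity, $R$ is nonincreasing along segments leaving $w^*$, so (4) holds on the bounded set $W$ with a smaller $c$. Uniqueness follows.

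Finally, $y_i(w)\ge w_i$ on $W$. If $w$ is positive and nonconstant, then at the first $i$ with $w_i<w_1$ this inequality is strict and $V_i(w)>0$. Thus $R(w^*)>1$. The constant vector has $R=1$, so $w^*$ is nonconstant and $\sigma>0$. ∎

**Example 1.** For pairs with $r=1/2$, we have $R(w)=w_1+\sqrt{w_1w_2}$. Its maximum is $(1+\sqrt2)/2$, attained at $w_1^*/w_2^*=3+2\sqrt2\approx5.83$. This gives $\lambda\approx0.188$ and $\sigma\approx0.477$.

From here on, $C$, $c$ and the constants in $O(\cdot)$ depend only on $A$. We write $L=\ln T$. In proving Theorem 1 we may assume that $T$ is larger than any given constant, since the bounds are trivial for bounded $T$ once $C$ is large.

### 4.1 Ratio_Partitions

The algorithm has a main phase and two short auxiliary phases. Let $\ell$ be the least integer with
$$\Pr[\mathrm{Bin}(\ell,1-b)<n-1]\le1/T .$$
Let $s$ be the least integer with $n^s\ge nT^{1/\beta}$, where $\beta\in(0,1]$ is a constant depending only on $A$, fixed in Section 4.3. Both $\ell$ and $s$ are $O(L)$.

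**Algorithm 1 (Ratio_Partitions)**

1. Run SPREAD $s$ times.
2. Run RATIO for $T'=T-2s\ell$ rounds.
3. Run SPREAD $s$ times.

*SPREAD.* Rank the students. Put ranks $g,k+g,\dots,(n-1)k+g$ in group $g$. Keep these groups for $\ell$ rounds.

*RATIO.* Rank the students. For $1\le g\le k$ and $1\le i\le n$, give seat $i$ of group $g$ the key $g/w_i^*$. Sort the seats by increasing key, breaking ties by smaller $i$. Give the $m$-th seat to the student of rank $m$.

If $T<2s\ell$, which happens only for bounded $T$, we use RATIO in every round. Each round requires only sorting, which gives the running time in Theorem 1.

For any $x>0$, at most $\sum_i\lfloor xw_i^*\rfloor\le x$ seats have key at most $x$. Also, keys are nondecreasing in $i$ within a group. Therefore, in a RATIO round,
$$\text{the student in position } i \text{ of group } g \text{ has class rank at most } g/w_i^*. \tag{5}$$

**Example 2.** For the rule of Example 1 and a large class, RATIO pairs the ranks $(1,6),(2,13),(3,20),(4,27),\dots$. With equal weights, the same seating rule would give grouping by ability. With widely separated weights, it would give the groups of SPREAD. The two traditional strategies are thus the extremes of a family whose best member lies between them.

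**Lemma 2.** *Let $x_1\ge\dots\ge x_N$ be the current scores. After $s$ runs of SPREAD, the score at rank $m$ is at least $x_{\lceil m/n^s\rceil}-s/T$.*

*Proof.* Consider a group with scores $z_1\ge\dots\ge z_n$. By (1), position $i\ge2$ obtains at least $bz_i+(1-b)z_{i-1}$, and position 1 keeps $z_1$. These bounds are nonincreasing in $i$, so they also bound the sorted new scores.

Iterating, the lowest score in the group after $\ell$ rounds is at least
$$\mathbb E\,z_{\max(1,\,n-\mathrm{Bin}(\ell,1-b))}\ge z_1-1/T .$$
Thus, after one run, the first $g$ groups contain $ng$ students with score at least $x_g-1/T$. Apply this $s$ times. ∎

### 4.2 A Smooth Scale for the Scores

Let $0<\varepsilon\le1$. Call a smooth increasing bijection $h:\mathbb R\to\mathbb R$ *$\varepsilon$-regular* if
$$h'>0,\qquad |h''|\le\varepsilon h',\qquad |h'''|\le\varepsilon^2h' .$$
For such a function, $h'(u+x)/h'(u)$ lies between $e^{-\varepsilon|x|}$ and $e^{\varepsilon|x|}$. With $\kappa=h''(u)/h'(u)$, Taylor's theorem gives, for all $x$,
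$$h(u+x)=h(u)+h'(u)\Big[x+\tfrac\kappa2x^2+O\big(\varepsilon^2|x|^3e^{\varepsilon|x|}\big)\Big]. \tag{6}$$
Write $\hat h(u)=\mathbb E\,h(u+\sigma Z)$. Averaging over $Z$ gives, for $|x|\le1/\varepsilon$,
$$\hat h(u+x)=h(u)+h'(u)\Big[x+\tfrac\kappa2(x^2+\sigma^2)+O\big(\varepsilon^2(1+|x|)^3\big)\Big], \tag{7}$$
$$\hat h'(u+x)\ge c\,h'(u). \tag{8}$$

For $0\le t\le T$, define
$$f_t(u)=\mathbb E\,f\big(u+\sigma\sqrt{L^2+t}\,Z\big),\qquad h_t(u)=f_t(u)+\frac u{T^2}.$$
Each $h_t$ is a smooth increasing bijection, and $h_{t+1}=\hat h_t$.

**Lemma 3.** *For large $T$ the following hold.*

*(i) $h_t$ is $\varepsilon_t$-regular, where $\varepsilon_t=C_1\sqrt{L/(L^2+t)}$ for a constant $C_1$. In particular, $\varepsilon_t=O(L^{-1/2})$ and $\sum_t\varepsilon_t^2=O(L^2)$.*

*(ii) $f_0(u-L^2)-1/T\le f(u)\le f_0(u+L^2)+1/T$ for all $u$.*

*(iii) If $t=T-O(L^2)$ and $u=\lambda T+O(L^2)$, then $h_t(u)=\Theta_T+O(L^2/\sqrt T)$.*

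*Proof.* (i) Let $\varphi$ be the centered normal density with standard deviation $\omega=\sigma\sqrt{L^2+t}$. The measure $df$ is nonnegative and has mass at most one. For $q=0,1,2$,
$$f_t^{(q+1)}(u)=\int\varphi^{(q)}(u-x)\,df(x),\qquad |\varphi^{(q)}(z)|\le\omega^{-q}(1+|z|/\omega)^q\varphi(z).$$
Take $q\in\{1,2\}$. The range $|u-x|\le3\omega\sqrt L$ contributes at most $CL^{q/2}\omega^{-q}f_t'(u)$ in absolute value. The remaining range contributes at most $C\omega^{-q}T^{-2}$. Since $h_t'=f_t'+T^{-2}$, the claim follows.

(ii) The function $f$ is nondecreasing with values in $[0,1]$, and $\Pr[\sigma LZ>L^2]\le1/T$.

(iii) The Gaussian average of $f$ with standard deviation $\omega$ has slope at most $1/\omega$, which here is $O(T^{-1/2})$. Shifting its argument by $O(L^2)$, or averaging it further with variance $O(L^2)$, therefore changes it by $O(L^2/\sqrt T)$. The linear term of $h_t$ is $O(1/T)$. ∎

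### 4.3 Proof of Theorem 1(a)

In this subsection $w_i$, $y_i$ and $V_i$ refer to $w^*$. Put $z_{ij}=\ln w_j-\ln y_i$, so that
$$\sum_jA_{ij}z_{ij}=0,\qquad \sum_jA_{ij}z_{ij}^2=V_i. \tag{9}$$
Define
$$\Delta=\tfrac12\max_i|\sigma^2-V_i|,\qquad K=\lambda+\Delta+\max_{i,j}|z_{ij}|,\qquad u_0=\Delta+\ln n,$$
$$U_t=K(T-t)+T,\qquad \eta=(s+K+\lambda+2)/T .$$
With a constant $C_2$ chosen below, let
$$\mu_0=-L^2,\qquad \mu_{t+1}=\mu_t+\lambda-1/T-C_2\varepsilon_t^2,$$
$$H_t(u)=h_t(u+\mu_t)-3e^{-\beta u}-\eta .$$
The exponential term allows for the bottom of the class, where the ratios cannot be maintained. We require $\beta$ to be so small that $3e^{-\beta u_0}\ge2$.

We prove the following statement by induction on $t=0,\dots,T'$.

> $(I_t)$ After $t$ rounds of the main phase, for every real $u\le U_t$, each student of rank at most $Ne^{-u}$ has score at least $H_t(u)$.

For $u\le U_t$ we have $(u+\mu_t)/T^2\le(K+1+\lambda)/T$. Hence
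$$H_t(u)\le f_t(u+\mu_t)-3e^{-\beta u}-(s+1)/T. \tag{10}$$
By Lemma 3(ii), this gives $H_0(u)\le f(u)$. Every rank at most $Ne^{-u}$ starts with score at least $f(u)$, and scores never decrease. So $(I_0)$ holds.

Assume $(I_t)$, and fix $u\le U_{t+1}$.

**The ends of the class.** If $u\le u_0$, then (10) gives $H_{t+1}(u)\le0$, and there is nothing to prove. If $Ne^{-u}\le nT$, then by Lemma 2 the opening phase has raised all ranks at most $Ne^{-u}$ to at least $\theta_1-s/T$. By (10), this is at least $H_{t+1}(u)$. We may therefore assume that $u>u_0$ and $Ne^{-u}>nT$.

**A local expansion.** Write $H=H_t$ and $\varepsilon=\varepsilon_t$. For large $T$ we have $\varepsilon\le\beta$. Let
$$E(x)=\varepsilon^2h_t'(x+\mu_t)+3\beta^3e^{-\beta x}.$$
Since $H'(x)=h_t'(x+\mu_t)+3\beta e^{-\beta x}$, regularity gives
$$|H''|\le H',\qquad |H'''|\le E,\qquad (H'')^2\le H'E .$$
The last inequality is Cauchy–Schwarz. We also have $E(x+x')\le e^{|x'|}E(x)$.

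Set $v=u+\lambda-1/T$ and
$$\delta_i=\frac{(\sigma^2-V_i)H''(v)}{2H'(v)} .$$
Then $|\delta_i|\le\Delta$ and $\delta_i^2|H''(v)|\le\Delta^2E(v)$. By (2), $\sum_i\pi_i\delta_i=0$. Taylor's theorem and (9) give, for every $i$,
$$\sum_jA_{ij}H(v+\delta_i+z_{ij})=H(v)+\delta_iH'(v)+\tfrac12(\delta_i^2+V_i)H''(v)+O(E(v))\ \ge\ S, \tag{11}$$
where
$$S=H(v)+\tfrac{\sigma^2}2H''(v)-C_3E(v).$$
The constant $C_3$ does not depend on $\beta$ or $C_2$.

**Counting students who reach $S$.** Fix a position $i$ and a positive integer $g\le Ny_ie^{-v-\delta_i}$. Since $v>u_0$ and $y_i\le1$, we have $g\le k$, so group $g$ exists. By (5), its member in position $j$ has rank at most
$$g/w_j\le Ne^{-(v+\delta_i+z_{ij})}.$$
Moreover $v+\delta_i+z_{ij}\le u+K\le U_t$. By $(I_t)$ and (11), the member in position $i$ ends the round with score at least $S$.

These students are distinct for distinct pairs $(g,i)$. By Jensen's inequality, their number is at least
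$$Ne^{\lambda-v}\sum_i\pi_ie^{-\delta_i}-n\ \ge\ Ne^{-u}e^{1/T}-n\ \ge\ Ne^{-u}.$$

**Comparing $S$ with $H_{t+1}(u)$.** With $x=v+\mu_t$, we have
$$S=\Big[h_t(x)+\tfrac{\sigma^2}2h_t''(x)-C_3\varepsilon^2h_t'(x)\Big]-3e^{-\beta v}\Big[1+\tfrac{\sigma^2}2\beta^2+C_3\beta^3\Big]-\eta .$$
By (7), the first bracket is at least $h_{t+1}(x)-C\varepsilon^2h_t'(x)$. By (8), for a large enough constant $C_2$, this is at least
$$h_{t+1}(x-C_2\varepsilon^2)=h_{t+1}(u+\mu_{t+1}).$$

We now fix $\beta$ so small that, in addition to the earlier requirement, the second bracket is at most $e^{\beta\lambda/2}$. Since $v\ge u+\lambda/2$ for large $T$, we obtain $S\ge H_{t+1}(u)$. This proves $(I_{t+1})$.

**The closing phase.** We have $T'=T-O(L^2)$ and, by Lemma 3(i), $\mu_{T'}=\lambda T-O(L^2)$. Apply $(I_{T'})$ with $u=L/\beta$ and use Lemma 3(iii). At the end of the main phase, every rank at most $NT^{-1/\beta}$ has score at least $\Theta_T-O(L^2/\sqrt T)$. So does rank 1, whose score is $\theta_1\ge\Theta_T$.

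The integer $\lceil N/n^s\rceil$ is either 1 or at most $2N/n^s\le NT^{-1/\beta}$. By Lemma 2, the closing phase brings every student to within $s/T$ of the score at that rank, or above it. ∎

### 4.4 Proof of Theorem 1(b)

The upper bound rests on an inequality for a single group. Its essential feature is that the error has order $\varepsilon^2$, although the curvature of the scale has order $\varepsilon$.

**Lemma 4.** *Let $h$ be $\varepsilon$-regular, with $\varepsilon$ below a constant depending only on $A$. For real $u_1\ge\dots\ge u_n$, define $\hat u_i$ by $\hat h(\hat u_i)=\sum_jA_{ij}h(u_j)$. Then*
$$\sum_ie^{\hat u_i}\le e^{\lambda+C\varepsilon^2}\sum_ie^{u_i}.$$

*Proof.* By translating the argument of $h$ and changing its values affinely, we may assume that $u_1=0$, $h(0)=0$ and $h'(0)=1$. Let $\kappa=h''(0)$, so $|\kappa|\le\varepsilon$. Define
$$w_i=\frac{e^{u_i}}{\sum_je^{u_j}},\qquad d_i=-u_i,\qquad \bar u_i=\sum_jA_{ij}u_j,\qquad X_i=\sum_jA_{ij}h(u_j).$$
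Then $w\in W$, and $V_i=V_i(w)$ is the variance of the $u_j$ under row $i$ of $A$. Since $A$ is lower triangular,
$$-d_i\le\bar u_i\le-ad_i,\qquad V_i\le d_i^2. \tag{12}$$
Put $\delta_i=\kappa(V_i-\sigma^2)/2$. We claim that
$$e^{\hat u_i}\le e^{\bar u_i}(1+\delta_i)+C\varepsilon^2. \tag{13}$$
Let $D=\varepsilon^{-1/4}$.

*Case $d_i\le D$.* By (6),
$$X_i=\bar u_i+\tfrac\kappa2(\bar u_i^2+V_i)+O\big(\varepsilon^2(1+d_i)^3\big).$$
Also $|\delta_i|\le C\varepsilon(1+d_i)^2\le1$. Substituting $x=\bar u_i+\delta_i$ in (7) gives
$$\hat h(\bar u_i+\delta_i)=X_i+O\big(\varepsilon^2(1+d_i)^3\big).$$
This error tends to zero with $\varepsilon$, so (8) yields $\hat u_i=\bar u_i+\delta_i+O(\varepsilon^2(1+d_i)^3)$. Therefore
$$e^{\hat u_i}=e^{\bar u_i}\Big(1+\delta_i+O\big(\varepsilon^2(1+d_i)^4\big)\Big).$$
By (12), $e^{\bar u_i}(1+d_i)^4$ is bounded, and (13) follows.

*Case $d_i>D$.* Every $h(u_j)$ is nonpositive, so $X_i\le a\,h(-D)\le-aD/2$. By (7),
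$$\hat h(-aD/4)=-aD/4+O(\varepsilon^{1/2})>X_i .$$
Thus $e^{\hat u_i}\le e^{-aD/4}=O(\varepsilon^2)$. By (12), we also have
$$|e^{\bar u_i}(1+\delta_i)|\le Ce^{-ad_i}(1+d_i)^2=O(\varepsilon^2).$$
This proves (13) in the second case.

Sum (13) over $i$ and divide by $\sum_ie^{u_i}\ge1$. We obtain
$$\frac{\sum_ie^{\hat u_i}}{\sum_ie^{u_i}}\le R(w)+\kappa B(w)+C\varepsilon^2,\qquad B(w)=\tfrac12\sum_iy_i(w)\big(V_i(w)-\sigma^2\big).$$
By (12), $B$ is bounded on the positive vectors of $W$. It is smooth near $w^*$, and $B(w^*)=0$ by the definition of $\sigma$. Hence $|B(w)|\le C\|w-w^*\|$. By (4), the ratio is at most
$$e^\lambda-c\|w-w^*\|^2+C\varepsilon\|w-w^*\|+C\varepsilon^2\le e^\lambda+O(\varepsilon^2).\qquad∎$$

Now fix any sequence of partitions. A student with score $x$ after round $t$ is assigned the *level* $h_t^{-1}(x-1/T)$. Let $\Psi_t$ be the sum of $e^{\text{level}}$ over the class.

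The update (1) commutes with subtracting $1/T$, and $h_{t+1}=\hat h_t$. Applying Lemma 4 to every group in every round, and then Lemma 3(i), gives
$$\Psi_T\le e^{\lambda T+O(L^2)}\Psi_0 .$$

By Lemma 3(ii), the initial level at rank $m$ is at most $\ln(N/m)+L^2$. It is also at most $T^2$, because $h_0(T^2)\ge1$. Consequently
$$\Psi_0\le e^{L^2}\int_0^N\min\big(N/x,\,e^{T^2}\big)\,dx=e^{L^2}N(1+T^2).$$
So $\Psi_T\le Ne^{\lambda T+O(L^2)}$.

For a large enough constant $C$, at most $N/T$ students can therefore have final level above $\lambda T+CL^2$. By Lemma 3(iii), all the others have score at most
$$h_T(\lambda T+CL^2)+1/T=\Theta_T+O(L^2/\sqrt T).$$
This proves (b). The exceptional students add at most $1/T$ to the mean, which gives the last assertion of Theorem 1. ∎

## 5. COMPARISON WITH CURRENT STRATEGIES

### 5.1 Algorithms

**Stratified** groups consecutive ranks. The scores of each block remain inside that block's initial range, and the lengths of these ranges sum to at most one. Its mean gain is therefore at most $1/k$, however many rounds are played.

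The other strategies share a property. Call a possibly randomized policy *mixing* if in each round, conditionally on the past, any two of the $k$ highest-ranked students share a group with probability at most $1/k$.

- **Random** is mixing, since the probability is $(n-1)/(N-1)$.
- **Percentile_Partitions** [2] is mixing. It either separates the top $k$ students, or splits the top $kq$ uniformly into $k$ sets of some size $q\ge2$. In the latter case the probability is $(q-1)/(kq-1)$.
- **Any policy that makes the top $k$ students the group leaders** is mixing, however it assigns the rest. This covers DyGroups for $p=100$ [13], and the Best-Trains-Best and Equitable policies of [5].

**Example 3.** Take three pairs, $r=1/2$, and initial scores $(128,0,0,0,0,0)$. The greedy policy pairs the ranks $(1,4),(2,5),(3,6)$ in every round. Consider a variant that groups by ability in round 2 and is greedy otherwise.

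| Round | Greedy | Variant |
|---|---|---|
| 1 | 128, 64, 0, 0, 0, 0 | 128, 64, 0, 0, 0, 0 |
| 2 | 128, 64, 64, 32, 0, 0 | 128, 96, 0, 0, 0, 0 |
| 3 | 128, 80, 64, 64, 32, 32 | 128, 96, 64, 48, 0, 0 |
| 4 | 128, 96, 80, 64, 56, 48 | 128, 96, 88, 64, 48, 32 |
| 5 | 128, 96, 96, 80, 76, 64 | 128, 96, 96, 88, 72, 60 |
| 6 | 128, 104, 96, 96, 86, 80 | 128, 108, 96, 96, 84, 78 |
| 7 | 128, 112, 104, 96, 95, 88 | 128, 112, 108, 96, 96, 87 |

The final totals are 623 and 627. Thus the two-group optimality theorem of [13] does not extend to three groups.

### 5.2 Results

Theorem 1 says that the optimal policy lifts the class to the initial score at rank roughly $Ne^{-\lambda T}$. For mixing policies, $\lambda T$ is replaced by at most $O(\ln^2T)$.

**Theorem 2.** *For every learning rule there is a constant $C$ such that, for all $T\ge2$, all $k$ and all initial scores in $[0,1]$, every mixing policy has expected final mean at most $f(C\ln^2T)+3/T$.*

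*Proof.* Let $\alpha$ be the least positive integer with $n(1-a)^\alpha\le1/T$, so $\alpha=O(L)$. Put
$$J=\lceil Ne^{-CL^2}\rceil,\qquad \vartheta_t=\theta_J+t/T^2,\qquad Q=\frac{k}{nT}\,T^{-2\alpha}.$$
Let $P_t$ be the sum of $\max(x-\vartheta_t,0)^\alpha$ over the scores $x$ after round $t$. Then $P_0\le J-1\le Ne^{-CL^2}$.

Suppose that $P_t\le Q$. Call a student *high* if the student's excess $\xi=x-\vartheta_{t+1}$ is positive. Each high student contributes at least $T^{-2\alpha}$ to $P_t$, so there are at most $k/(nT)$ of them. All are therefore among the top $k$. By the mixing property, a given high student is grouped with another with probability at most $1/(nT)$.

The contribution of a group to $P_{t+1}$ is bounded as follows.

- A group without high students contributes nothing.
- Suppose a group has exactly one high student, with excess $\xi$. Each other member ends at most $A_{i1}\xi\le(1-a)\xi$ above $\vartheta_{t+1}$. The group contributes at most $(1+1/T)\xi^\alpha$.
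- Any other group contributes at most $n$ times the sum of $\xi^\alpha$ over its high members.

It follows that $\mathbb E[P_{t+1}\mid\text{past}]\le(1+2/T)P_t$ whenever $P_t\le Q$.

Stop the process when $P_t$ first exceeds $Q$. The stopped value at time $T$ has expectation at most $e^2P_0$. By Markov's inequality, the probability of stopping by time $T$ is at most
$$e^2P_0/Q\le e^2n^2T^{2\alpha+1}e^{-CL^2}\le1/T$$
for a large enough $C$.

If the process does not stop, the power mean inequality bounds the final mean by
$$\vartheta_T+(P_T/N)^{1/\alpha}\le\theta_J+1/T+1/T^2 .$$
Since $\theta_J=f(CL^2)$ and scores are at most one, the theorem follows. ∎

We apply the two theorems to two kinds of class. The learning rule is fixed, $N\to\infty$, and $\Phi$ is the standard normal distribution function. Constants may now also depend on the parameter $\gamma$.

**Corollary 1 (One expert).** *Let $\theta=(1,0,\dots,0)$ and fix $\gamma\in(0,1)$. The least number of rounds in which the class mean can reach $\gamma$ is*
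$$\frac{\ln N}\lambda+\frac{\sigma\,\Phi^{-1}(\gamma)}{\lambda^{3/2}}\sqrt{\ln N}+O\big((\ln\ln N)^2\big).$$
*Algorithm 1 brings every student to $\gamma$ in a number of rounds of the same form. A mixing policy needs $\exp(\Omega(\sqrt{\ln N}))$ rounds for its expected mean to reach $\gamma$.*

*Proof.* Here $f$ is the indicator of $u\ge\ln N$, so
$$\Theta_T=\Phi\Big(\frac{\lambda T-\ln N}{\sigma\sqrt T}\Big).$$
Let $T$ be the sum of the first two terms in the statement, plus or minus $M(\ln\ln N)^2$, rounded to an integer. The argument of $\Phi$ is then
$$\Phi^{-1}(\gamma)\pm(M\lambda/\sigma+o(1))L^2/\sqrt T .$$
For a large constant $M$, the resulting deviation of $\Theta_T$ from $\gamma$ exceeds the error in Theorem 1. The optimum is nondecreasing in $T$, so the first two claims follow.

For the last claim, take $T=\lfloor\exp(c\sqrt{\ln N})\rfloor$ with $c$ small. Then $f(C\ln^2T)=0$, and Theorem 2 bounds the expected mean by $3/T<\gamma$. A shorter mixing policy can be extended by Random without lowering any score, so it obeys the same bound. ∎

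**Corollary 2 (Normal scores).** *Let $\theta_m=\Phi^{-1}(1-m/(N+1))$, so that the initial mean is zero. Let $T=\lfloor\gamma\lambda^{-1}\ln N\rfloor$ for a fixed $\gamma\in(0,1]$. The optimal final mean is $(1+o(1))\sqrt{2\gamma\ln N}$, and Algorithm 1 brings every student to at least $(1-o(1))\sqrt{2\gamma\ln N}$. Every mixing policy has expected final mean $O(\ln\ln N)$.*

*Proof.* The scores have range $O(\sqrt{\ln N})$. After rescaling, the errors in Theorems 1 and 2 become $O((\ln\ln N)^2)$ and $o(1)$, respectively.

With probability $1-o(1)$, the argument of $f$ in (3) is $(\gamma+o(1))\ln N$. Since $\Phi^{-1}(1-e^{-u})\sim\sqrt{2u}$ as $u\to\infty$, we get $\Theta_T\sim\sqrt{2\gamma\ln N}$. The same estimate gives $f(C\ln^2T)=O(\ln T)=O(\ln\ln N)$. ∎

## 6. SUMMARY

We studied repeated regrouping under a fixed linear rule of gradual peer learning, including the percentile rule for every $p$. We found the optimal outcome for every class, up to an error of $O(\ln^2T/\sqrt T)$ times the range of the scores. A policy that uses only ranks attains it for the weakest student as well as for the mean. Apart from $O(\ln^2T)$ rounds, this policy groups students whose ranks stand in ratios determined by the learning rule alone. Spreading the best students evenly is optimal for one session, but repeating Percentile_Partitions over a long course in a large class can forfeit almost all of the attainable gain.
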